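# The hold-in range of the charge-pump phase-locked loop: a short proof by an energy identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuznetsov, Matveev, Yuldashev, and Yuldashev computed the hold-in range of the second-order charge-pump phase-locked loop by means of a stability theory for piecewise-smooth maps. This paper gives a short, self-contained proof of their formula for the same discrete time model. Near lock and without overload, the four branches of the model reduce to one equation, which yields an exact energy identity. Both stability and instability follow from this identity. The proof includes two steps that were previously not argued in full: stability at the period-3 resonance, and instability of the nonlinear model above the gain limit.

**Index Terms:** charge-pump PLL, hold-in range, VCO overload, Lyapunov function.

## I. Introduction

The charge-pump phase-locked loop (CP-PLL) synchronizes a voltage-controlled oscillator (VCO) with a reference signal in clock generators and frequency synthesizers. A basic design question is for which reference periods the loop holds its locked state. Gardner [1] treated this question with approximate linear models. Van Paemel [2] introduced a nonlinear discrete time model, which was corrected and put in closed form in [3]. Curran, Bi, and Feely [4] studied the locked state by Lyapunov's methods. Kuznetsov, Matveev, Yuldashev, and Yuldashev [5, Theorem 1] added the constraint of VCO overload and obtained the hold-in range.

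The difficulty is that the model is not differentiable at its steady state. The proof in [5] constructs a differential for piecewise-smooth maps and establishes a theorem on stability by this approximation. It then checks a quadratic Lyapunov function for four matrices on four cones and applies LaSalle's principle, referring to [4] for details. A theorem of Simpson [6, Theorem 3.3] can replace the approximation theorem, but not the analysis of the cones.

This route also leaves two cases of the normalized gain $\beta$ incomplete. For $\beta=3/2$ the approximation has a continuum of period-3 cycles, and [5] infers stability from their absence in the nonlinear model. For $\beta>2$ it proves instability of the approximation and uses simulation for the nonlinear model.

The proof below works with the nonlinear equations and covers both cases. It needs no matrices, no cones, and no external stability theorem. Several ingredients come from earlier work. The phase balance is the principle by which the branches were derived, one at a time, in [3]. The quadratic part of the energy is proportional to the Lyapunov function used in [5], whose analysis builds on [4]. Decrease over several steps is also used in [5], and the instability argument is the classical one of Lyapunov and Chetaev. The contributions here are the single-equation form of the model, the exact identity with its cubic terms, and the treatment of the resonance.

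## II. Nonlinear discrete time CP-PLL model

Consider a loop with pump current $I_p$, filter $R+1/(Cs)$, VCO gain $K_{\rm vco}$, and reference period $T_{\rm ref}$, where all parameters are positive. Put
$$
\alpha=K_{\rm vco}I_pRT_{\rm ref},\qquad \beta=\frac{K_{\rm vco}I_pT_{\rm ref}^2}{2C}. \tag{1}
$$
The state is $x_k=(p_k,u_k)$. Here $p_k$ is the signed width of the $k$th pump pulse in units of $T_{\rm ref}$, and $1+u_k$ is the ratio of the VCO frequency after that pulse to the reference frequency.

### A. Discrete time equations

Outside overload, the model of [3], [5] is
$$
u_{k+1}=u_k+2\beta p_{k+1}, \tag{2}
$$
$$
p_{k+1}=\begin{cases}
r_k(c_k), & p_k\ge0,\ c_k\le0,\\
\frac1{1+u_k}-1+(p_k\bmod1), & p_k\ge0,\ c_k>0,\\
l_k-1, & p_k<0,\ l_k\le1,\\
r_k(d_k), & p_k<0,\ l_k>1,
\end{cases} \tag{3}
$$
where
$$
\begin{aligned}
r_k(e)&=\frac{-(1+u_k+\alpha)+\sqrt{(1+u_k+\alpha)^2-4\beta e}}{2\beta},\\
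c_k&=(1-(p_k\bmod1))(1+u_k)-1,\\
S_k&=-(1+u_k-\alpha)p_k+\beta p_k^2,\\
l_k&=\frac{1-(S_k\bmod1)}{1+u_k},\qquad d_k=(S_k\bmod1)+u_k.
\end{aligned}
$$
The origin is the only steady state. Indeed, (2) forces $p=0$, and the first two branches of (3) then force $u=0$.

### B. Overload

The VCO is overloaded when its frequency becomes non-positive. In the present variables this means [5, Section III-A]
$$
p_k<0,\ \ 1+u_k-\alpha\le0,\qquad\text{or}\qquad p_k\ge0,\ \ 1+u_k-2\beta p_k\le0. \tag{4}
$$
If $\alpha<1$, no state near the origin is overloaded. If $\alpha\ge1$, every state $(p,0)$ with $p<0$ is overloaded.

### C. The phase balance

Write $y^\pm=\max\{\pm y,0\}$ and set
$$
a_k=p_k^-,\qquad b_k=p_{k+1}^+,\qquad Q_k=b_k-a_k.
$$
Near lock, $Q_k$ is the normalized net charge pumped during one VCO period. Equation (5) below says that the VCO phase advances by one during that period.

**Lemma 1.** *If $1+u_k>\alpha$, $p_k<1$, and $S_k<1$, then (3) is equivalent to*
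$$
(1+u_k)(1+p_{k+1}-p_k)+\alpha Q_k+\beta(a_k^2+b_k^2)=1. \tag{5}
$$
*For $\alpha<1$ this applies to all small $x_k$, and there is a constant $L$ such that for these states*
$$
\|x_{k+1}\|\le L\|x_k\|. \tag{6}
$$

**Proof.** Under the hypotheses, "mod 1" has no effect in the branch where it is used. Put
$$
e=u_k-(1+u_k)p_k-\alpha a_k+\beta a_k^2 .
$$
Then $e=c_k$ for $p_k\ge0$ and $e=d_k$ for $p_k<0$, and both middle branches of (3) equal $-e/(1+u_k)$. So (3) says that $p_{k+1}=-e/(1+u_k)$ if $e\ge0$ and $p_{k+1}=r_k(e)$ if $e\le0$. Equivalently, $p_{k+1}$ is the unique solution $y$ of
$$
(1+u_k)y+\alpha y^++\beta(y^+)^2=-e,
$$
whose left side is strictly increasing. This equation is (5). It gives $|p_{k+1}|\le|e|/(1+u_k)$, which with (2) proves (6). $\square$

## III. Small-signal analysis: the locked state

**Proposition 1.** *Let $0<\alpha<1$. The origin of model (2), (3) is*

1. *locally exponentially stable if $0<\beta<2$ and $\beta\ne3/2$;*
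2. *locally asymptotically stable if $\beta=3/2$;*
3. *unstable if $\beta>2$.*

All three claims are obtained from the energy
$$
W(p,u)=\frac{u^2}{2\beta}-pu+(1+u)p^2+2\beta(p^-)^3. \tag{7}
$$
The threshold $\beta=2$ is visible in the expansion
$$
W(x)=\Big(p-\frac u2\Big)^2+\frac{2-\beta}{4\beta}\,u^2+O(\|x\|^3). \tag{8}
$$
Appendix A computes the change of $W$ along a trajectory. Appendices B and C deduce stability and instability.

## IV. The hold-in range of CP-PLL

**Definition 1** ([5])**.** The hold-in range is the largest interval $0<T_{\rm ref}<T_{\text{hold-in}}$ throughout which model (2), (3) has an asymptotically stable steady state with no overload in its vicinity.

**Theorem 1** ([5, Theorem 1])**.**
$$
T_{\text{hold-in}}=\min\left\{\sqrt{\frac{4C}{K_{\rm vco}I_p}},\ \frac1{K_{\rm vco}I_pR}\right\}.
$$

**Proof.** If $T_{\rm ref}$ is below this minimum, then $\alpha<1$ and $\beta<2$ by (1). There is no overload near the origin, which is asymptotically stable by Proposition 1.

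If $T_{\rm ref}$ is above the minimum, then either $\alpha\ge1$, or $\alpha<1$ and $\beta>2$. In the first case overload occurs arbitrarily close to the only steady state. In the second case that state is unstable. $\square$

Since the range is an open interval by definition, the behavior at $\beta=2$ does not enter the theorem.

## V. The pull-in range

The pull-in range is the largest interval $0<T_{\rm ref}<T_{\text{pull-in}}\le T_{\text{hold-in}}$ throughout which the loop locks from every initial state. Equation (5) also gives a quick check of the period-3 cycle used in [5] to bound this range (see also [7]).

**Theorem 2** ([5, Theorem 2])**.**
$$
T_{\text{pull-in}}\le\min\left\{\sqrt{\frac{3C}{K_{\rm vco}I_p}},\ \frac1{K_{\rm vco}I_pR}\right\}.
$$

**Proof.** By Theorem 1 we may assume that the first entry $T_*$ is smaller than the second. At $T_{\rm ref}=T_*$ we then have $\beta=3/2$ and $\alpha<1$. For $T_{\rm ref}>T_*$ put $a=\sqrt{1-3/(2\beta)}$ and $v=a/(1-a)$, and consider the cycle
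$$
(0,v)\to(-a,\,v-2\beta a)\to(a,v)\to(0,v).
$$
It satisfies (2). Equation (5) reads $(1+v)(1-a)=1$ at the first and third steps, and reduces to $2\beta(1-a^2)=3$ at the second. As $T_{\rm ref}\downarrow T_*$ the cycle shrinks to the origin, so Lemma 1 applies and there is no overload. Thus the loop has a trajectory that never locks for every $T_{\rm ref}$ slightly above $T_*$. $\square$

## VI. Conclusions

The hold-in range follows from the phase balance and one energy identity. The condition $\alpha<1$ excludes local overload, and $\beta<2$ makes the quadratic part of the energy positive definite. Away from the values $\beta=3/2$ and $\beta=2$, the energy of a small nonzero state falls over five steps. At $\beta=3/2$, any gain of energy from the cubic terms is outweighed by the dissipation in the current and preceding steps.

## Appendix A. The energy identity

Throughout the appendices $\alpha\in(0,1)$ and $\beta>0$ are fixed. Constants and the meaning of "small" may depend on them. By (6), any fixed number of successors of a sufficiently small state are small.

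**Lemma 2.** *For small $x_k$,*
$$
W(x_{k+1})-W(x_k)=-\alpha\sigma_k+\beta(p_{k+1}-p_k)(b_k^2-a_k^2), \tag{9}
$$
*where $\sigma_k=Q_k^2+(p_kp_{k+1})^+$.*

**Proof.** Omit the index $k$ and write $q=p_{k+1}$. By (2) and (7),
$$
W(x_{k+1})=\frac{u^2}{2\beta}+qu+(1+u)q^2+2\beta b^3.
$$
Since $b^3=qb^2$ and $a^3=-pa^2$, the left side of (9) equals
$$
(p+q)\big[u+(1+u)(q-p)\big]+2\beta(qb^2+pa^2).
$$
By (5) the square bracket is $-\alpha Q-\beta(a^2+b^2)$. The expression therefore equals
$$
-\alpha(p+q)Q+\beta(q-p)(b^2-a^2).
$$
Finally, $p+q=Q+p^+-q^-$ and $(p^+-q^-)Q=p^+q^++p^-q^-=(pq)^+$. Hence $(p+q)Q=\sigma$. $\square$

The next lemma is a quantitative form of LaSalle's argument.

**Lemma 3.** *If $\beta\notin\{3/2,\,2\}$, there is $\kappa>0$ such that for all small $x_0$*
$$
W(x_5)\le W(x_0)-\kappa\|x_0\|^2. \tag{10}
$$

**Proof.** By (6) and (9),
$$
W(x_5)-W(x_0)\le-\alpha\sum_{k=0}^4Q_k^2+O(\|x_0\|^3).
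$$
If the lemma fails, there is therefore a sequence of nonzero initial states $x_0\to0$ along which $Q_k/\|x_0\|\to0$ for $0\le k\le4$. By (6), along a subsequence $x_k/\|x_0\|$ converges to some $(\bar p_k,\bar u_k)$ for $0\le k\le5$, and $(\bar p_0,\bar u_0)$ is a unit vector. Divide (5) and the definition of $Q_k$ by $\|x_0\|$ and pass to the limit:
$$
\bar u_k=\bar p_k-\bar p_{k+1},\qquad \bar p_{k+1}^{\,+}=\bar p_k^{\,-}\qquad(0\le k\le4). \tag{11}
$$
With $\gamma=2\beta-3\notin\{0,1\}$, equation (2) then gives
$$
\bar p_{k+2}=-(1+\gamma)\bar p_{k+1}-\bar p_k\qquad(0\le k\le3). \tag{12}
$$

Suppose that $\bar p_j=-a<0$ for some $j\le2$. Then $\bar p_{j+1}=a$ by (11), and $\bar p_{j+2}=-\gamma a$ by (12). Since (11) requires $\bar p_{j+2}\le0$, we have $\gamma>0$. Now (11) gives $\bar p_{j+3}=\gamma a$, while (12) gives $\bar p_{j+3}=(\gamma^2+\gamma-1)a$. So $\gamma=1$, which is excluded.

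Thus $\bar p_0,\bar p_1,\bar p_2\ge0$. Then $\bar p_1=\bar p_2=0$ by (11), and $\bar p_0=0$ by (12). Hence also $\bar u_0=0$, a contradiction. $\square$

## Appendix B. Stability for $0<\beta<2$

By (8), there are $m,M>0$ such that $m\|x\|^2\le W(x)\le M\|x\|^2$ for small $x$.

### A. The case $\beta\ne3/2$

Take $\kappa<M$ in (10). Then $W(x_5)\le\eta W(x_0)$ with $\eta=1-\kappa/M\in(0,1)$. By induction, for sufficiently small $x_0$ all the states $x_{5n}$ remain small and satisfy
$$
m\|x_{5n}\|^2\le W(x_{5n})\le\eta^nM\|x_0\|^2 .
$$
The intermediate states are controlled by (6). This proves claim 1 of Proposition 1. $\square$

### B. The case $\beta=3/2$

Here one additional inequality is needed, for a negative pulse followed by a positive one.

**Lemma 4.** *Let $\beta=3/2$. If $x_{k-1}$ is small and $a_kb_k>0$, then*
$$
a_k^3+\mu Q_k\le a_{k-1}\quad\text{for some }\mu\in[1,2]. \tag{13}
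$$

**Proof.** Write $a=a_k$, $Q=Q_k$, and $w=1+u_{k-1}$. Then $p_k=-a$, $p_{k+1}=a+Q$, and $1+u_k=w-3a$. Equation (5) at step $k$ becomes
$$
(1+2a)w=1+3a+3a^2-\big(w+\alpha+\tfrac32Q\big)Q.
$$
Since $(1-a)(1+3a+3a^2)=1+2a-3a^3$, this gives
$$
1-(1-a)w=\frac{3a^3}{1+2a}+\mu Q,\qquad \mu=\frac{1-a}{1+2a}\big(w+\alpha+\tfrac32Q\big).
$$
Equation (5) at step $k-1$, where $b_{k-1}=0$, gives
$$
1-(1-a)w=-wp_{k-1}-\alpha a_{k-1}+\tfrac32a_{k-1}^2\le\big(w-\alpha+\tfrac32a_{k-1}\big)a_{k-1}.
$$
As $x_{k-1}\to0$, the last bracket tends to $1-\alpha<1$, while $\mu\to1+\alpha\in(1,2)$ and $3/(1+2a)\to3$. Comparing the two displays proves (13). $\square$

**Proof of claim 2.** For small $x_{k-1}$ we have
$$
(p_{k+1}-p_k)(b_k^2-a_k^2)\le|p_{k+1}-p_k|\,(\sigma_k+2\sigma_{k-1}). \tag{14}
$$
Indeed, if $a_kb_k=0$, then $|b_k^2-a_k^2|=Q_k^2\le\sigma_k$. Otherwise $p_{k+1}>p_k$, and (13) implies $Q_k\le a_{k-1}$, so
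$$
b_k^2-a_k^2=Q_k^2+2a_kQ_k\le Q_k^2+2a_ka_{k-1}\le\sigma_k+2\sigma_{k-1}.
$$

For small $x_{k-1}$ we also have $\beta|p_{k+1}-p_k|\le\alpha/4$. Put $U_k=W(x_k)+\frac\alpha2\sigma_{k-1}$ for $k\ge1$. Then (9) and (14) give
$$
U_{k+1}\le U_k-\tfrac\alpha4\sigma_k. \tag{15}
$$
As long as $x_0,\dots,x_{k-1}$ are small, it follows that
$$
m\|x_k\|^2\le U_k\le U_1=O(\|x_0\|^2).
$$
By induction this holds for all $k$ when $x_0$ is sufficiently small. So the origin is Lyapunov stable.

Summing (15) gives $\sum_k\sigma_k<\infty$, so $Q_k\to0$. If $a_kb_k=0$, then $a_k\le|Q_k|$. Otherwise $a_{k-1}=|Q_{k-1}|$, and (13) gives $a_k^3\le|Q_{k-1}|+2|Q_k|$. Hence $a_k\to0$. Consequently $b_k=a_k+Q_k\to0$ and $p_k=b_{k-1}-a_k\to0$. Finally, $u_k\to0$ by (5). $\square$

## Appendix C. Instability for $\beta>2$

Fix a ball about the origin on which (10) holds. By (8), there are arbitrarily small states $x_0$ with $W(x_0)<0$, for example on the line $u=2p$.

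Suppose that the trajectory of such a state stays in the ball. Since $W$ is bounded there, summing (10) gives $\sum_n\|x_{5n}\|^2<\infty$, so $W(x_{5n})\to0$. But (10) also gives $W(x_{5n})\le W(x_0)<0$, a contradiction. Every such trajectory therefore leaves the ball, which proves claim 3. $\square$
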